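# Quantum reading capacity: A general strong converse bound and the advantage of adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum reading, a message is stored as a sequence of channels drawn from a memory cell, and the reader may act adaptively between calls. For every finite cell of finite-dimensional channels, with no energy constraint, we prove an upper bound on the reading capacity that holds as an exponential strong converse, with an $O(\sqrt n)$ second-order term. It never exceeds the general weak converse bound of Das and Wilde, their bound for environment-parametrized cells, or the recent Belavkin–Staszewski bound. For one family of cells with input dimension $d$, our bound equals the capacity and is $O(\log d)$, while these earlier bounds are at least $\sqrt d-\log d$. We also determine the least non-adaptive capacity of a cell with input dimension $d$ and capacity at least $L$, up to an additive $O(\log(d+L))$. In particular, adaptivity can raise the capacity from $O(\log d)$ to $\sqrt{d\log d}$, which answers a question of Das and Wilde. We do not show that our bound is tight for every cell.

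## I. Introduction

A converse theorem identifies rates that no protocol can attain. A weak converse only keeps the error probability away from zero at such rates, whereas a strong converse forces it to one. This paper concerns converses for quantum reading [1], [2], the retrieval of a classical message written as a sequence of quantum channels.

Das and Wilde [3] defined the reading capacity $C$ for adaptive readers and proved two upper bounds on it. Their Theorem 1 is a strong converse bound in terms of an environment parametrization of the cell. Their Theorem 2 is the general weak converse
$$C\le U_{\rm DW}:=\sup_{\rho_{XRA}}\,[I(X;B|R)-I(X;A|R)],\tag{I.1}$$
where $X$ labels the channel, $A$ and $B$ are its input and output, and $R$ is the reader's memory. They also asked whether adaptivity can increase $C$. It is known to help in zero-error reading [3] and in symmetric channel discrimination [4], [5].

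Further bounds have appeared since. Singh, Huang, and Wilde [6] bounded $C$ by an efficiently computable Belavkin–Staszewski radius. They also recovered a result of Pascual Abraldes and Winter, which we know only through [6], that adaptivity does not help for classical–quantum cells. The chain rule of [7] bounds $C$ by a regularized relative entropy radius, and the recent strong converse for channel discrimination [8] applies to the divergence defining that radius. Strong converses are now also known for ordinary communication over every finite-dimensional channel [9], [10], a setting without adaptivity. None of the general reading bounds just listed is smaller than $U_{\rm DW}$ (Proposition 2).

We improve (I.1) in two respects: we lower its value, and we make it an exponential strong converse. Suppose that each call leaves a classical record $Y$. For every $\lambda\ge1$, Theorem 1 shows that the success probability decays exponentially at rates above
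$$U_\lambda=\sup_{\rho_{XRA}}\big\{I(X;Y)+\lambda\,[I(X;RB|Y)-I(X;RA)]\big\}.$$
A constant record and $\lambda=1$ give $U_{\rm DW}$. A larger $\lambda$ charges the reader for using up message-dependent probes, which it could only have obtained from earlier calls. The best such bound, $U_*$, behaves as follows on two families with input dimension $d\to\infty$.

| Cell | Non-adaptive capacity | $C$ | $U_*$ | $U_{\rm DW}$ |
|---|---|---|---|---|
| Lock | $=C$ | $O(\log d)$ | $=C$ | $\ge\sqrt d-\log d$ |
| Lock and key | $O(\log d)$ | $\sim\log^2d$ | $\sim\log^2 d$ | $\ge\log^3d-\log d$ |

The second row answers the question in [3] affirmatively. Theorem 4 then finds the largest possible advantage of adaptivity at a given input dimension, up to logarithmic terms.

Several ideas are borrowed. The bracket in $U_\lambda$ is analogous to the dependence balance of Hekstra and Willems [11]. Expressing a Rényi increment through a tilted state follows entropy accumulation [12]. Our tilt comes from a fixed-point equation of Hayashi and Tomamichel [13], also used in [9], and it leads to a Rényi conditional mutual information of the kind defined in [14]. The examples combine the key states of [4] with quantum fingerprints [15].

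Section II collects preliminaries. Section III introduces records, and Section IV recalls the reading model. Section V proves the converse, Section VI evaluates it, and Section VII treats adaptivity. Section VIII lists open problems.

## II. Preliminaries

### A. States, channels, and memory cells

All alphabets and dimensions are finite, logarithms are natural, and constants in $O(\cdot)$ are absolute. We write $|A|$ for a dimension and $\pi$ for a maximally mixed state. Powers of positive semi-definite operators are taken on their supports, and identity factors are suppressed. A *memory cell* is a family $\{\mathcal N^x_{A\to B}\}_{x\in\mathcal X}$ of channels, and $d:=|A|$.

Every state satisfies $\tau_{RC}\le|C|\,\tau_R\otimes I_C$. Operator monotonicity gives, for $0<\theta\le1/2$,
$$0\le\tau\le a\kappa\ \Longrightarrow\ \|\kappa^{-\theta}\tau^\theta\|_\infty\le a^\theta.\tag{II.1}$$
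For a state $\tau$, put $\langle F\rangle_\tau:=\operatorname{Tr}\tau F$ and $\|F\|_\tau:=\|F\tau^{1/2}\|_2$. By the Cauchy–Schwarz inequality,
$$|\langle F^\dagger F'\rangle_\tau-\langle F^\dagger\rangle_\tau-\langle F'\rangle_\tau+1|\le\|F-I\|_\tau\,\|F'-I\|_\tau .\tag{II.2}$$

### B. Divergences and norm inequalities

For $0<\theta\le1/4$, set
$$\alpha:=\frac1{1-2\theta},\qquad p:=2\alpha,\qquad\text{so that}\qquad \frac1p=\frac12-\theta,\qquad p\theta=\alpha-1 .$$
For $\rho,\sigma\ge0$, let $Q(\rho\|\sigma):=\operatorname{Tr}(\sigma^{-\theta}\rho\,\sigma^{-\theta})^\alpha$ if $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and $+\infty$ otherwise. This is the trace functional of the sandwiched Rényi divergence. It is additive over direct sums and does not increase under channels [16]. When it is finite and $WW^\dagger=\rho$, it equals $\|\sigma^{-\theta}W\|_p^p$.

**Lemma 1** ([13, Lemma 5]). *For nonzero $\rho_{MR}\ge0$, the function $\sigma_R\mapsto Q(\rho_{MR}\|I_M\otimes\sigma_R)$ on states has a minimizer $\sigma$ with the same support as $\rho_R$. It equals the $R$ marginal of the state $\tau_{MR}\propto(\sigma^{-\theta}\rho_{MR}\,\sigma^{-\theta})^\alpha$.*

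We use four more published facts.

1. *Interpolation* (see [16]). Let $F(z)$ be a bounded holomorphic matrix function on $0\le\operatorname{Re}z\le1/2$. If $\|F(it)\|_2\le1$ and $\|F(\frac12+it)\|_1\le1$ for all real $t$, then $\|F(\theta)\|_{p'}\le1$, where $1/p'=1/2+\theta$.

2. *Araki–Lieb–Thirring inequality* [17]. For $S,X\ge0$, one has $\operatorname{Tr}(SXS)^\alpha\le\operatorname{Tr}S^{2\alpha}X^\alpha$.

3. *Uniform smoothness* [18]. For $p\ge2$,
$$\|S+E\|_p^2+\|S-E\|_p^2\le2\|S\|_p^2+2(p-1)\|E\|_p^2.\tag{II.3}$$

4. *Frenkel's formula* [19]. For states,
$$D(\rho\|\sigma)=\int_1^\infty\Big[\frac{\operatorname{Tr}(\rho-u\sigma)_+}{u}+\frac{\operatorname{Tr}(\sigma-u\rho)_+}{u^2}\Big]du.\tag{II.4}$$

The next lemma is a version of the usual expansion of conditional Rényi entropies [20]. Its error terms do not depend on $|R|$.

**Lemma 2.** *Let $b\ge1$, $\ell:=\log(4b)$, $\eta:=\theta\ell\le1/4$, and $z=\pm\theta$.*

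*(a) If a real random variable $Z$ satisfies $\mathbb Ee^{|Z|}\le4b$, then $\mathbb E(e^{zZ}-1)^2=O(\eta^2)$ and $\mathbb Ee^{zZ}=1+z\,\mathbb EZ+O(\eta^2)$.*

*(b) If $\tau_{RC}$ is a state with $|C|\le b$, then $F=\tau_R^z\tau_{RC}^{-z}$ satisfies $\|F-I\|_\tau=O(\eta)$ and $\langle F\rangle_\tau=1+zH(C|R)_\tau+O(\eta^2)$.*

*Proof.* (a) Put $V=|Z|/\ell$. Jensen's inequality gives $\mathbb Ee^V\le e$. Both $(e^{zZ}-1)^2$ and $|e^{zZ}-1-zZ|$ are at most $\eta^2V^2e^{V/2}=O(\eta^2)e^V$.

(b) Let $(t_i,e_i)$ and $(s_j,f_j)$ be the eigenpairs of $\tau_{RC}$ and $\tau_R\otimes I_C$ with nonzero eigenvalues. Let $Z=\log(s_j/t_i)$ with probability $t_i|\langle e_i|f_j\rangle|^2$. Then
$$\|F-I\|_\tau^2=\mathbb E(e^{zZ}-1)^2,\qquad\langle F\rangle_\tau=\mathbb Ee^{zZ},\qquad\mathbb EZ=H(C|R)_\tau .$$
Moreover, $\mathbb Ee^Z\le|C|$ and $\mathbb Ee^{-Z}=\operatorname{Tr}\tau_{RC}^2\tau_R^{-1}\le|C|$. Now apply (a). ∎

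## III. Memory cells with a classical record

**Definition 1** (Record). A *record* of a memory cell is a family of completely positive maps $\{\mathcal N^{x,y}\}_{x\in\mathcal X,y\in\mathcal Y}$ with $\sum_y\mathcal N^{x,y}=\mathcal N^x$.

Every cell has the trivial record, with $|\mathcal Y|=1$. Any classical part of the output is a record, as is the outcome of any measurement on the environment.

An input $\rho_{XRA}=\sum_xp_X(x)|x\rangle\langle x|\otimes\rho^x_{RA}$ determines the output
$$\omega_{XRBY}=\sum_{x,y}p_X(x)|x\rangle\langle x|\otimes\mathcal N^{x,y}(\rho^x_{RA})\otimes|y\rangle\langle y|.$$
Its *balance* is $\Delta:=I(X;RB|Y)_\omega-I(X;RA)_\rho$.

**Definition 2** (Balance bound). For a record and $\lambda\ge1$, let
$$U_\lambda:=\sup_{\rho_{XRA}}\,[I(X;Y)_\omega+\lambda\Delta],$$
with $|R|$ arbitrary. Let $U_*$ be the infimum of $U_\lambda$ over all records and all $\lambda\ge1$.

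We write $\mu:=1/\lambda$. Letting the probe depend on more than the channel label does not increase the supremum.

**Lemma 3.** *Let $\tau_{MRA}$ be a state that is classical on $M$. Let $\tau'_{MRBY}$ result from applying the instrument $\{\mathcal N^{x(m),y}\}_y$ when $M=m$, for some function $x(m)$. Then*
$$I(M;BY|R)_{\tau'}-I(M;A|R)_\tau-(1-\mu)I(M;Y)_{\tau'}\le\mu U_\lambda .$$

*Proof.* The two states agree on $MR$, so the left side equals $I(M;RBY)-I(M;RA)-(1-\mu)I(M;Y)$. Put $X=x(M)$. Data processing gives $I(M;RBY|X)\le I(M;RA|X)$ and $I(M;Y)\ge I(X;Y)$. Replacing $M$ by $X$ therefore cannot decrease the expression, and it yields $\Delta+\mu I(X;Y)$. ∎

**Definition 3** (Common-branch cell). A cell is *common-branch* if
$$\mathcal N^x(\cdot)=\sum_yc(x,y)\,\mathcal E^y(\cdot)\otimes|y\rangle\langle y|,$$
where $c(x,y)\ge0$ and the completely positive maps $\mathcal E^y$ do not depend on $x$. We take the output $y$ as its record and write $W^x_\rho(y):=c(x,y)\operatorname{Tr}\mathcal E^y(\rho)$.

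**Lemma 4.** *For a common-branch cell and any input, let $\bar\rho=\sum_xp_X(x)\rho^x_{RA}$. Then*
$$\Delta\le-D_0,\qquad D_0:=\sum_xp_X(x)\,D(W^x_{\rho^x}\|W^x_{\bar\rho}).$$

*Proof.* Let $\omega^{x,y}$ and $\sigma^y$ be the normalizations of $\mathcal E^y(\rho^x)$ and $\mathcal E^y(\bar\rho)$. Data processing under $\mathcal N^x$ gives
$$D(\rho^x\|\bar\rho)\ge D(W^x_{\rho^x}\|W^x_{\bar\rho})+\sum_yW^x_{\rho^x}(y)\,D(\omega^{x,y}\|\sigma^y).$$
Average over $x$. The left side becomes $I(X;RA)$. The last term becomes at least $I(X;RB|Y)$, because $\sigma^y$ does not depend on $x$. ∎

## IV. Reading protocols and capacities

We use the model of [3]. A uniformly random message $m\in\mathcal M$ is stored as a word $x_1(m),\dots,x_n(m)$. The reader prepares a state on $R_1A$ and calls the channels $\mathcal N^{x_i(m)}$ in order, once each. Between calls it applies arbitrary channels $R_iB\to R_{i+1}A$. It ends with a measurement $\{\Lambda^m\}$. The rate is $\frac1n\log|\mathcal M|$, and $P$ denotes the average success probability.

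The capacity $C$ is the supremum of rates attainable with $P\to1$. The strong converse capacity $\widetilde C\ge C$ is the infimum of rates above which $P\to0$ for every sequence of protocols.

The non-adaptive capacity $C_{\rm na}$ is defined like $C$, but all $n$ probes are prepared at the start, in an arbitrary joint state with an idler. Let $\chi$ be the maximum of $I(X;B)$ over $p_X$ and a single probe $\rho_A$ that does not depend on $x$. Then
$$\chi\le C_{\rm na}\le\chi+2\log d.\tag{IV.1}$$
The lower bound is the classical–quantum coding theorem [21]. For the upper bound, [3, Proposition 5] states that $C_{\rm na}\le\sup I(XR;B)$ over $p_X$ and probes $\rho_{RA}$ independent of $x$. It remains to note that $I(R;B|X)\le I(R;A|X)\le2\log d$.

## V. Limits on quantum reading capacities

Fix a cell, a record, and $\lambda\ge1$. Put
$$b:=|A||B||\mathcal Y|,\qquad\ell:=\log(4b),\qquad\eta:=\theta\ell .$$

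### A. A Rényi bound for one call

We compare the reader's state with a message-independent state, weighted by a geometric mean of two laws for the record. Only one of these laws depends on the message.

**Proposition 1.** *There are absolute constants $c_0\in(0,1/4]$ and $c_1$ such that the following holds whenever $\eta\le c_0$. Let $\rho^m_{RA}\ge0$ be finitely many operators with labels $x(m)$, and let $\sigma_{RA}$ be a state. Then there are strictly positive probability distributions $q(y)$ and $w(y|m)$, and states $\sigma^y_{RB}$, such that*
$$\sum_{m,y}Q\big(\mathcal N^{x(m),y}(\rho^m)\,\big\|\,q(y)^\mu w(y|m)^{1-\mu}\sigma^y\big)\le e^{(\alpha-1)(\mu U_\lambda+c_1\theta\ell^2)}\sum_mQ(\rho^m\|\sigma).\tag{V.1}$$

*Proof.* Call the two sums $Q_{\rm out}$ and $Q_{\rm in}$. We may assume that $Q_{\rm in}<\infty$ and that $\rho_{MRA}:=\sum_m|m\rangle\langle m|\otimes\rho^m$ is nonzero. Within this proof, $C$ denotes the system $BY$, and $\omega_{MRC}$ is the output of the instruments on $\rho_{MRA}$.

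*Step 1: a common tilt.* Apply Lemma 1 to $\rho_{MR}=\omega_{MR}$. Both sides of (V.1) are homogeneous of degree $\alpha$ in $\rho$, so after rescaling we have
$$\rho_{MR}=\tau_R^\theta\,\tau_{MR}^{1-2\theta}\,\tau_R^\theta$$
for a state $\tau_{MR}$ that is classical on $M$. Define
$$K:=\tau_{MR}^\theta\tau_R^{-\theta},\qquad T:=\tau_R^\theta\tau_{MR}^{-\theta},\qquad\tau:=K\rho_{MRA}K^\dagger,\qquad\tau':=K\omega_{MRC}K^\dagger .$$
Then $\tau$ and $\tau'$ are states extending $\tau_{MR}$. Since $TK$ is the identity on the support of $\rho_{MR}$,
$$\rho_{MRA}=T\tau T^\dagger,\qquad\omega_{MRC}=T\tau'T^\dagger .$$
The operator $K$ is block diagonal in $M$ and otherwise acts only on $R$. Hence $\tau'$ is exactly the output of the instruments on $\tau$, and Lemma 3 applies to this pair.

*Step 2: the input.* Let $F(z):=\sigma^z\tau_{RA}^{-z}\tau^{1/2+z}$. Clearly $\|F(it)\|_2\le1$. Hölder's inequality gives
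$$\|F(\tfrac12+it)\|_1\le\|\sigma^{1/2}\tau_{RA}^{-1/2-it}\tau^{1/2}\|_2\le(\operatorname{Tr}\sigma)^{1/2}=1,$$
where the second inequality follows by tracing out $M$. By interpolation, $\|F(\theta)\|_{p'}\le1$. The range of $T\tau^{1/2}$ lies in the support of $I_M\otimes\sigma$, and so
$$Q_{\rm in}^{1/p}=\|\sigma^{-\theta}T\tau^{1/2}\|_p\ge\big|\operatorname{Tr}F(\theta)^\dagger\sigma^{-\theta}T\tau^{1/2}\big|=\Big|\big\langle(\tau_R^\theta\tau_{RA}^{-\theta})^\dagger(\tau_{MR}^{-\theta}\tau^\theta)\big\rangle_\tau\Big| .$$
By (II.2) and Lemma 2(b), the last expectation equals $1+\theta H(A|R)_\tau-\theta H(A|MR)_\tau+O(\eta^2)$. Its first-order term lies in $[0,2\eta]$. For small enough $c_0$, it follows that
$$\tfrac1p\log Q_{\rm in}\ge\theta I(M;A|R)_\tau-O(\eta^2).\tag{V.2}$$

*Step 3: the comparison operators.* Restrict $R$ to the support of $\tau_R$, and put $\delta:=\theta^2$. Define $q$, $\sigma^y$, and $w$ by
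$$\xi_{RC}:=(1-\delta)\tau'_{RC}+\delta\,\tau_R\otimes\pi_C=\sum_yq(y)\,\sigma^y\otimes|y\rangle\langle y|,$$
$$w(y|m):=(1-\delta)\tau'(y|m)+\delta/|\mathcal Y| .$$
The conditional law $\tau'(\cdot|m)$ is arbitrary if $m$ has probability zero. Let $Z(m,y):=(1-\mu)\log[q(y)/w(y|m)]$, viewed also as a diagonal operator on $MY$. Since $q^\mu w^{1-\mu}=qe^{-Z}$, we have
$$Q_{\rm out}^{1/p}=\|G\,\tau'^{\,1/p}\|_p,\qquad G:=G_0G_1G_2,$$
where
$$G_0:=e^{\theta Z},\qquad G_1:=\xi^{-\theta}\tau_R^\theta,\qquad G_2:=\tau_{MR}^{-\theta}\tau'^{\,\theta}.$$
By (II.1) and $w\ge\delta/|\mathcal Y|$, each factor has operator norm at most $(b/\delta)^\theta\le e^\eta\theta^{-2\theta}=O(1)$. We expand the factors in turn.

For $G_0$, the law $\tau'_{MY}$ satisfies $\mathbb E[q/w]\le2$ and $\mathbb E[w/q]\le2|\mathcal Y|$, so Lemma 2(a) applies. Also, $\mathbb E\log q\le-H(Y)$ and $\mathbb E\log w\ge-H(Y|M)+\log(1-\delta)$. Thus $\|G_0-I\|_{\tau'}=O(\eta)$ and
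$$\langle G_0\rangle_{\tau'}\le1-\theta(1-\mu)I(M;Y)_{\tau'}+O(\eta^2).$$

For $G_1$, note that $\xi_R=\tau_R$. Lemma 2(b) for the state $\xi$ applies to both $G_1^\dagger$ and $G_1^{-1}$. As $\tau'_{RC}\le2\xi$, both $\|G_1^\dagger-I\|_{\tau'}$ and $\|G_1^{-1}-I\|_{\tau'}$ are $O(\eta)$. The identity $G_1-I=G_1(I-G_1^{-1})$ then gives $\|G_1-I\|_{\tau'}=O(\eta)$. Furthermore, $\langle G_1\rangle_{\tau'}=\langle G_1\rangle_\xi+O(\delta)$, and the upper bound on the entropy of a mixture gives
$$H(C|R)_\xi\le H(C|R)_{\tau'}+2\delta\ell+h_2(\delta)=H(C|R)_{\tau'}+O(\eta),$$
with $h_2$ the binary entropy. Therefore
$$\operatorname{Re}\langle G_1\rangle_{\tau'}\le1+\theta H(C|R)_{\tau'}+O(\eta^2).$$

For $G_2$, Lemma 2(b) directly gives $\|G_2-I\|_{\tau'}=O(\eta)$ and
$$\langle G_2\rangle_{\tau'}=1-\theta H(C|MR)_{\tau'}+O(\eta^2).$$

The factors are bounded, so telescoping shows that $\|G_1G_2-I\|_{\tau'}$ and $\|G-I\|_{\tau'}$ are $O(\eta)$. Apply (II.2) to the pairs $(G_1^\dagger,G_2)$ and $(G_0,G_1G_2)$. The result is
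$$\operatorname{Re}\langle G-I\rangle_{\tau'}\le\theta\,[I(M;C|R)_{\tau'}-(1-\mu)I(M;Y)_{\tau'}]+O(\eta^2).\tag{V.3}$$

*Step 4: the output.* Put $S:=\tau'^{\,1/p}$ and $E:=(G-I)S$. The Araki–Lieb–Thirring inequality gives
$$\|E\|_p^p\le\operatorname{Tr}\tau'|G-I|^p\le\|G-I\|_\infty^{p-2}\,\|G-I\|_{\tau'}^2=O(\eta^2).$$
Hence $\|E\|_p^2=O(\eta^{2-4\theta})=O(\eta^2)$, because $\eta^{-4\theta}\le\theta^{-4\theta}=O(1)$. By Hölder's inequality,
$$\|S-E\|_p^2\ge|\operatorname{Tr}\tau'^{\,1-1/p}(S-E)|^2\ge1-2\operatorname{Re}\langle G-I\rangle_{\tau'} .$$
Now (II.3) yields $\|GS\|_p^2\le1+2\operatorname{Re}\langle G-I\rangle_{\tau'}+O(\eta^2)$. Together with (V.3), this gives
$$\tfrac1p\log Q_{\rm out}\le\theta\,[I(M;C|R)_{\tau'}-(1-\mu)I(M;Y)_{\tau'}]+O(\eta^2).$$
Subtract (V.2), apply Lemma 3, and use $p\theta=\alpha-1$. ∎

### B. Second-order bound and strong converse

**Theorem 1.** *There is an absolute constant $c$ with the following property. For every finite memory cell of finite-dimensional channels, every record, and every $\lambda\ge1$, each adaptive protocol with $n$ calls and success probability $P>0$ satisfies*
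$$\log|\mathcal M|\le nU_\lambda+c\lambda\ell\Big(\sqrt{n\log(1/P)}+\log(1/P)\Big).\tag{V.4}$$
*If its rate $r$ exceeds $U_\lambda$, then $P\le e^{-n\min\{g,g^2\}}$ with $g:=(r-U_\lambda)/(2c\lambda\ell)$. In particular,*
$$C\le\widetilde C\le U_* .$$

*Proof.* For a history $h\in\mathcal Y^t$, let $\rho^{m,h}$ be the reader's subnormalized state after $t$ calls when the $i$th channel is replaced by its branch $\mathcal N^{x_i(m),h_i}$. The actual state is $\sum_h\rho^{m,h}$.

We construct strictly positive distributions $q(h)$ and $w(h|m)$, and states $\sigma^h$, such that the weights $a_{m,h}:=q(h)^\mu w(h|m)^{1-\mu}$ satisfy
$$\Psi_t:=\frac1{|\mathcal M|}\sum_{m,h}Q(\rho^{m,h}\|a_{m,h}\sigma^h)\le e^{t(\alpha-1)(\mu U_\lambda+c_1\theta\ell^2)}.\tag{V.5}$$
For $t=0$, take $\sigma$ to be the initial state, so that $\Psi_0=1$. When the reader applies a channel, apply it also to each $\sigma^h$. This cannot increase $\Psi_t$.

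For a call, observe that $Q(\rho\|a\sigma)=Q(a^{-2\theta}\rho\|\sigma)$. For each $h$, apply Proposition 1 to the operators $a_{m,h}^{-2\theta}\rho^{m,h}$ and the state $\sigma^h$. This supplies $q(y|h)$, $w(y|m,h)$, and $\sigma^{hy}$. Setting $q(hy)=q(h)q(y|h)$ and $w(hy|m)=w(h|m)w(y|m,h)$ proves (V.5) for $t+1$.

At the end of the protocol, put $u_{m,h}:=\operatorname{Tr}\Lambda^m\sigma^h$, so that $\sum_mu_{m,h}=1$. Hölder's inequality gives
$$\beta:=\frac1{|\mathcal M|}\sum_{m,h}a_{m,h}u_{m,h}\le\Big(\sum_{m,h}\frac{q(h)u_{m,h}}{|\mathcal M|}\Big)^{\mu}\Big(\sum_{m,h}\frac{w(h|m)u_{m,h}}{|\mathcal M|}\Big)^{1-\mu}\le|\mathcal M|^{-\mu}.$$
Data processing under the test for correct decoding gives $\Psi_n\ge P^\alpha\beta^{1-\alpha}$. Combining these with (V.5), we obtain
$$\mu\log|\mathcal M|\le n\mu U_\lambda+c_1n\theta\ell^2+\frac{\log(1/P)}{2\theta}\qquad(0<\theta\le c_0/\ell).$$
Let $s:=\frac1n\log(1/P)$, and choose $\theta=\min\{c_0,\sqrt s\}/\ell$, or let $\theta\to0$ if $s=0$. This proves (V.4). That inequality reads $2g\le\sqrt s+s$, which implies $s\ge\min\{g,g^2\}$. ∎

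### C. Comparison with earlier bounds

Let $D^\infty$ and $\widehat D$ denote the regularized relative entropy and the Belavkin–Staszewski relative entropy of channels.

**Proposition 2.** *Every memory cell satisfies*
$$U_*\le U_{\rm DW}\le\inf_{\mathcal T}\max_xD^\infty(\mathcal N^x\|\mathcal T)\le\inf_{\mathcal T}\max_x\widehat D(\mathcal N^x\|\mathcal T),$$
*where $\mathcal T$ ranges over channels. If $\mathcal N^x(\cdot)=\mathcal F(\,\cdot\otimes\vartheta^x_E)$ for a fixed channel $\mathcal F$, then also $U_{\rm DW}\le\max_{p_X}I(X;E)_\vartheta$.*

*Proof.* The trivial record has $U_1=U_{\rm DW}=\sup[I(X;RB)-I(X;RA)]$. The chain rule of [7] states that $D(\mathcal N(\rho_{RA})\|\mathcal T(\sigma_{RA}))\le D(\rho\|\sigma)+D^\infty(\mathcal N\|\mathcal T)$. It gives
$$I(X;RB)\le\sum_xp_X(x)D(\mathcal N^x(\rho^x)\|\mathcal T(\bar\rho))\le I(X;RA)+\max_xD^\infty(\mathcal N^x\|\mathcal T).$$
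Next, $D^\infty\le\widehat D$ because $\widehat D$ dominates $D$ and is additive on channels [22]. Finally, data processing and subadditivity give $I(X;RB)\le I(X;RAE)\le I(X;RA)+I(X;E)$. ∎

**Remark 1.** In finite dimensions, Theorem 1 therefore implies Theorems 1 and 2 of [3] and Corollary 1 of [6]. It does not recover the explicit second-order coefficient of [3, Proposition 3] or the energy-constrained bounds of [3], [6].

## VI. Examples

### A. Common-branch memory cells

**Theorem 2.** *For a common-branch cell,*
$$C_{\rm na}=C=\widetilde C=U_*=\max_{p_X,\rho_A}I(X;Y),$$
*where $(X,Y)$ has law $p_X(x)W^x_\rho(y)$.*

*Proof.* Call the maximum $\chi_Y$. It is achievable with a fixed probe by Shannon's coding theorem. For an arbitrary input, $D_0$ is the relative entropy between the actual law of $(X,Y)$ and its law under the fixed probe $\bar\rho_A$. Pinsker's inequality and uniform continuity give $I(X;Y)\le\chi_Y+f(D_0)$, where $f$ is bounded and $f(u)\to0$ as $u\to0$. By Lemma 4,
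$$U_\lambda\le\chi_Y+\sup_{u\ge0}[f(u)-\lambda u],$$
which tends to $\chi_Y$ as $\lambda\to\infty$. Now apply Theorem 1. ∎

This capacity formula can also be seen directly, since the reader's state given the record is independent of the message. The lock-and-key cell below has no such property.

### B. Locks and keys

For unit vectors $\psi_1,\dots,\psi_N$, let $n_\varphi(t)$ be the number of $x\in[N]$ with $|\langle\varphi|\psi_x\rangle|^2\ge t$.

**Lemma 5.** *Let a random unit vector $\psi\in\mathbb C^d$ satisfy $\Pr\{|\langle\varphi|\psi\rangle|^2\ge t\}\le f(t)$ for every unit $\varphi$. For positive integers $N,k$, there are realizations $\psi_1,\dots,\psi_N$ such that*
$$n_\varphi\big(\tfrac{j+1}k\big)\le2Nf\big(\tfrac jk\big)+k_0,\qquad k_0:=(2d+1)\log(1+4k),$$
*for every unit $\varphi$ and all $j\in\{0,\dots,k\}$.*

*Proof.* Sample independently. For fixed $\varphi'$, the count $n_{\varphi'}(j/k)$ is binomial. The exponential Markov inequality shows that it exceeds $2Nf(j/k)+k_0$ with probability at most $e^{-k_0}$. Take a union bound over $j$ and over a $\frac1{2k}$-net of the unit sphere of size at most $(1+4k)^{2d}$. The total probability is less than one. Moving $\varphi$ to a nearest net point changes each squared overlap by at most $1/k$. ∎

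Let $d$ be even and $L:=\log N\le d/4$. For $z\in\{\pm1\}^d$, write $|z\rangle:=z/\sqrt d$. For uniform $z$, Hoeffding's inequality applied to the real and imaginary parts gives $f(t)=4e^{-td/4}$. Lemma 5 with $k=d$ supplies vectors $\psi_1,\dots,\psi_N$ of this form such that, for all unit $\varphi$,
$$n_\varphi(\nu)\le8+k_0,\qquad\nu:=(\lceil4L\rceil+1)/d.\tag{VI.1}$$

**Definition 4** (Lock cell). The channel $(\mathrm{lock},x)$ is a measurement with classical output $Y$. The outcome $x\in[N]$ has effect $|\psi_x\rangle\langle\psi_x|$. Each sign vector $z$ orthogonal to $\psi_x$ is a further outcome, with effect $c_d|z\rangle\langle z|$, where $c_d:=(d-1)/\binom d{d/2}$.

To check normalization, flip signs so that $\psi_x$ is a constant vector. The sum of the remaining effects is permutation invariant, annihilates $\psi_x$, and has trace $d-1$. It therefore equals $I-|\psi_x\rangle\langle\psi_x|$. The lock cell is common-branch.

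**Definition 5** (Lock-and-key cell). This cell has output $YA'$ with $|A'|=d$, and a parameter $\gamma\in(0,1)$. The channel $(\mathrm{lock},x)$ acts as above and prepares $\pi_{A'}$. The channel $(\mathrm{key},x)$ discards its input. With probability $\gamma$ it outputs $Y=\mathrm{key}$ and the state $\psi_x$. Otherwise it outputs $Y=\mathrm{blank}$ and $\pi_{A'}$.

**Theorem 3.** *Let $d\to\infty$ through even integers.*

*(a) The lock cell with $N=\lceil e^{\sqrt d}\rceil$ has $C=\widetilde C=U_*=O(\log d)$ and $U_{\rm DW}\ge\sqrt d-\log d$.*

*(b) For the lock-and-key cell with $N=\lceil e^{\log^3d}\rceil$ and $\gamma=1/\log d$, each of $C$, $\widetilde C$, and $U_*$ equals $(1+o(1))\log^2d$. Moreover, $C_{\rm na}=O(\log d)$ and $U_{\rm DW}\ge\log^3d-\log d$.*

*Proof.* Choose a lock uniformly and probe it with its own vector $\psi_x$. The output reveals $x$, and the input carries at most $\log d$ nats. Thus $U_{\rm DW}\ge L-\log d$ for both cells.

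Now take $Y$ as the record and consider any input. Let $\mathcal H$ be the set of $x\in[N]$ with $\langle\psi_x|\bar\rho_A|\psi_x\rangle\ge\nu$. Each such $\psi_x$ has squared overlap at least $\nu$ with an eigenvector of $\bar\rho_A$, so $|\mathcal H|\le d(8+k_0)$ by (VI.1). Put $s:=\Pr\{Y\in[N]\setminus\mathcal H\}$.

Let $q$ be the equal mixture of the uniform distributions on $[N]$, on $\mathcal H\cup\{\mathrm{key},\mathrm{blank}\}$, and on $\{\pm1\}^d$. Each outcome $z$ has conditional probability at most $c_d\le d^2\,2^{-d}$. Therefore
$$I(X;Y)\le\mathbb E\log\frac{\Pr(Y|X)}{q(Y)}\le sL+O(\log d).\tag{VI.2}$$

For a fixed probe we have $s\le\nu$, and $\nu L=O(1)$ in both cases. Theorem 2 now gives (a). In case (b), we get $\chi\le\max I(X;Y)+\log d=O(\log d)$, and (IV.1) bounds $C_{\rm na}$.

It remains to determine the adaptive capacity in (b). Discarding $A'$ leaves a common-branch cell. Also, $I(X;A'|RY)\le\gamma\log d$, since only the event $Y=\mathrm{key}$ contributes and $A'$ is then pure given $X$. By Lemma 4,
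$$\Delta\le\gamma\log d-D_0 .$$
The event defining $s$ has probability at most $\nu$ under the fixed probe $\bar\rho_A$. Data processing gives
$$D_0\ge s\log\frac s\nu+(1-s)\log(1-s)\ge s\log\frac s{e\nu}.$$
Combining these inequalities with (VI.2) and maximizing over $s\ge0$, we find
$$U_\lambda\le O(\log d)+\lambda\gamma\log d+\lambda\nu e^{L/\lambda}.$$
Choose $\lambda=L/\log(\gamma/\nu)=(1+o(1))\log^2d$. The last term becomes $\lambda\gamma$, so $U_*\le(1+o(1))\log^2d$.

For achievability, write $(\mathrm{key},x)$ in $j$ consecutive positions, followed by $(\mathrm{lock},x)$. If a key is delivered, the reader feeds it to the lock and learns $x$. This realizes an erasure channel with $N$ inputs, and so
$$C\ge\frac{1-(1-\gamma)^j}{j+1}\,L .$$
With $j=\lceil\gamma^{-1/2}\rceil$, the right side is $(1-o(1))\log^2d$. Theorem 1 completes the proof. ∎

## VII. The largest advantage of an adaptive strategy

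For $d\ge2$ and $L\ge0$, define
$$F_d(L):=\max_{0\le t<1}t\,[L+(d-1)\log(1-t)].$$
This function is nondecreasing and 1-Lipschitz, and it satisfies $F_d(L)\le L^2/(4(d-1))$.

**Theorem 4.** *Let $d\ge2$.*

*(a) Every memory cell with input dimension $d$ satisfies*
$$C_{\rm na}\ge F_d(\widetilde C)-3\log d-3 .$$

*(b) For every $L\ge1$, some cell of entanglement-breaking channels with input dimension $d$ satisfies*
$$C\ge L,\qquad C_{\rm na}\le F_d(L)+O(\log(d+L)).$$

*Proof.* (a) Take any input $\rho_{XRA}$ and decompose each $\rho^x_A$ into pure states. This gives a finite ensemble $(p_i,x_i,\psi_i)$. Let $G$ be the Holevo information of the outputs $\omega_i:=\mathcal N^{x_i}(\psi_i)$. Then
$$I(X;B|R)-I(X;A|R)\le I(X;B)+I(R;B|X)\le G+2\log d.\tag{VII.1}$$

We replace each probe by a random vector that overlaps it, a device familiar from the classical simulation of quantum communication [23]. Fix $t\in(0,1)$. Given $i$, draw $\varphi$ uniformly from the cap $|\langle\varphi|\psi_i\rangle|^2\ge t$, whose Haar measure is $v:=(1-t)^{d-1}$. By symmetry, the conditional mean of $|\varphi\rangle\langle\varphi|$ dominates $t|\psi_i\rangle\langle\psi_i|$.

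Let $g(\varphi)$ be the marginal density of $\varphi$, and put $\sigma:=\sum_ip_i\mathcal N^{x_i}(\pi)$. Bayes' rule and $|\varphi\rangle\langle\varphi|\le d\pi$ give
$$\bar\omega_\varphi:=\sum_i\Pr(i|\varphi)\,\mathcal N^{x_i}(\varphi)\le h(\varphi)\,\sigma,\qquad h(\varphi):=\frac d{v\,g(\varphi)},\qquad\mathbb Eh\le\frac dv .$$

Define $J(\omega\|\sigma):=\int_1^\infty\operatorname{Tr}(\omega-u\sigma)_+\,du/u$. This functional is jointly convex, homogeneous of degree one, increasing in $\omega$, and decreasing in $\sigma$. For states, (II.4) gives $J\le D\le J+1$, and a change of variable gives $J(\omega\|a\sigma)\ge J(\omega\|\sigma)-\log(1+a)$. With $h_i:=\mathbb E[h|i]$, we obtain
$$\begin{aligned}\chi&\ge\mathbb E\,D(\mathcal N^{x_i}(\varphi)\|\bar\omega_\varphi)\\&\ge\mathbb E\,J(\mathcal N^{x_i}(\varphi)\|h(\varphi)\sigma)\\&\ge\mathbb E\,J(t\omega_i\|h_i\sigma)\\&\ge t\,\mathbb E\,[D(\omega_i\|\sigma)-1-\log(1+h_i/t)]\\&\ge t\,[G-1-\log(2d/(tv))]\\&\ge t\,[G+(d-1)\log(1-t)]-\log d-3 .\end{aligned}$$
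The first inequality holds because, given $\varphi$, the expectation is a Holevo information with a fixed probe. The second uses $J\le D$ and monotonicity. The third uses convexity conditioned on $i$, followed by monotonicity. The fourth uses homogeneity and the two lower bounds on $J$. The fifth uses $\mathbb ED(\omega_i\|\sigma)\ge G$ and Jensen's inequality. The last uses $t\log t\ge-1/e$.

Insert (VII.1) and optimize over the input and $t$. This gives $\chi\ge F_d(U_{\rm DW})-3\log d-3$. The claim follows from (IV.1) and $\widetilde C\le U_{\rm DW}$.

(b) Let $N=\lceil e^L\rceil$ and $k=\lceil\log N\rceil$. Apply Lemma 5 to Haar random vectors, for which $f(t)=(1-t)^{d-1}$. The cell has symbols $(x,x')\in[N]^2$. On input $\rho$, it outputs a classical symbol $S$ equal to $x$ with probability $\langle\psi_x|\rho|\psi_x\rangle$, and to $\perp$ otherwise. It also outputs the state $\psi_{x'}$.

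Encode $(x_2,\dots,x_n)$ as $(1,x_2),(x_2,x_3),\dots,(x_n,1)$. The reader starts with $\psi_1$ and passes each quantum output to the next call. It recovers the message without error, so $C\ge\log N\ge L$.

For a fixed pure probe $\varphi$ and any law of $x$, condition on $j=\lfloor k|\langle\varphi|\psi_x\rangle|^2\rfloor$ and on whether $S=\perp$. This gives
$$H(S)\le\log(2k+2)+\max_j\frac{j+1}k\log n_\varphi(j/k),$$
where $j$ ranges over the values that occur. The term $j=0$ is at most one. For $j\ge1$, put $t=(j-1)/k$. Since $\log n_\varphi\le k$, the term is at most
$$2+t\log\big(2N(1-t)^{d-1}+k_0\big)\le2+\log(2+k_0)+F_d(\log N).$$
A mixed probe adds at most $\log d$ to this bound, by conditioning on its eigenvector. The quantum output adds at most $\log d$ to the Holevo information. Hence $\chi\le F_d(L)+O(\log(d+L))$, and (IV.1) finishes the proof. ∎

**Corollary 1.** *For $d\ge2$, every cell satisfies $\widetilde C\le a+2\sqrt{da}$, where $a:=C_{\rm na}+3\log d+3$. Thus $C_{\rm na}=O(\log d)$ implies $C=O(\sqrt{d\log d})$. There are cells with $C_{\rm na}=O(\log d)$ and $C\ge\sqrt{d\log d}$.*

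*Proof.* Theorem 4(a) and $-\log(1-t)\le t/(1-t)$ give $\widetilde C\le a/t+dt/(1-t)$. Choose $t/(1-t)=\sqrt{a/d}$. For the last claim, take $L=\sqrt{d\log d}$ in Theorem 4(b). ∎

## VIII. Conclusion

We have proved that the balance bound $U_*$ is an exponential strong converse rate for every finite memory cell of finite-dimensional channels. It is never larger than the earlier general bounds, and it can be exponentially smaller. We have also found how much adaptivity can add to the reading capacity at a given input dimension, up to logarithmic terms.

Three questions are left open. We have not shown that $C=\widetilde C$ for every cell. The definition of $U_*$, like that of $U_{\rm DW}$, places no bound on $|R|$, and we have no general algorithm for it. Finally, our error terms depend on the dimensions of the cell, so bosonic cells with an energy constraint need a further argument.

## References

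[1] S. Pirandola, "Quantum reading of a classical digital memory," *Phys. Rev. Lett.* 106, 090504 (2011).

[2] S. Pirandola, C. Lupo, V. Giovannetti, S. Mancini, and S. L. Braunstein, "Quantum reading capacity," *New J. Phys.* 13, 113012 (2011).

[3] S. Das and M. M. Wilde, "Quantum reading capacity: General definition and bounds," *IEEE Trans. Inf. Theory* 65, 7566 (2019), arXiv:1703.03706.

[4] A. W. Harrow, A. Hassidim, D. W. Leung, and J. Watrous, "Adaptive versus non-adaptive strategies for quantum channel discrimination," arXiv:0909.0256.

[5] F. Salek, M. Hayashi, and A. Winter, "Usefulness of adaptive strategies in asymptotic quantum channel discrimination," arXiv:2011.06569.

[6] V. Singh, Z. Huang, and M. M. Wilde, "Efficiently computable bounds on the energy-constrained quantum reading capacity," arXiv:2610.08945.

[7] K. Fang, O. Fawzi, R. Renner, and D. Sutter, "Chain rule for the quantum relative entropy," *Phys. Rev. Lett.* 124, 100501 (2020).

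[8] M. Gao, Z. Ji, and C. Liu, arXiv:2609.27196; J. Wang and Y. Yang, arXiv:2609.28635; L. Schmitt and D. Sutter, arXiv:2609.29885; C. Zhu and X. Wang, arXiv:2609.30268.

[9] H.-C. Cheng and M. Tomamichel, "No information transmission through quantum channels above capacity," arXiv:2609.08998.

[10] S. Beigi and M. Tomamichel, "Strong converses for quantum channel capacities from blowing-up lemmata," arXiv:2609.11771.

[11] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory* 35, 44 (1989).

[12] F. Dupuis, O. Fawzi, and R. Renner, "Entropy accumulation," *Commun. Math. Phys.* 379, 867 (2020).

[13] M. Hayashi and M. Tomamichel, "Correlation detection and an operational interpretation of the Rényi mutual information," *J. Math. Phys.* 57, 102201 (2016).

[14] M. Berta, K. P. Seshadreesan, and M. M. Wilde, "Rényi generalizations of the conditional quantum mutual information," *J. Math. Phys.* 56, 022205 (2015).

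[15] H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf, "Quantum fingerprinting," *Phys. Rev. Lett.* 87, 167902 (2001).

[16] S. Beigi, "Sandwiched Rényi divergence satisfies data processing inequality," *J. Math. Phys.* 54, 122202 (2013).

[17] H. Araki, "On an inequality of Lieb and Thirring," *Lett. Math. Phys.* 19, 167 (1990).

[18] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.* 115, 463 (1994).

[19] P. E. Frenkel, "Integral formula for quantum relative entropy implies data processing inequality," *Quantum* 7, 1102 (2023). The form (II.4) appears in C. Hirche and M. Tomamichel, *Commun. Math. Phys.* 405, 208 (2024).

[20] M. Tomamichel, R. Colbeck, and R. Renner, "A fully quantum asymptotic equipartition property," *IEEE Trans. Inf. Theory* 55, 5840 (2009).

[21] A. S. Holevo, *IEEE Trans. Inf. Theory* 44, 269 (1998); B. Schumacher and M. D. Westmoreland, *Phys. Rev. A* 56, 131 (1997).

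[22] K. Fang and H. Fawzi, "Geometric Rényi divergence and its applications in quantum channel capacities," *Commun. Math. Phys.* 384, 1615 (2021).

[23] R. Raz, "Exponential separation of quantum and classical communication complexity," *Proc. 31st ACM STOC*, 358 (1999).
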